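\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\Post}{\mathrm{Post}}

\title{Games in Which Both Players Revise the Past,\\ and Autonomous Systems Whose Beliefs Settle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autonomous system cannot undo its actions, but it can change its mind about what has happened, and so can the sources that inform it. We ask whether such a system can be built so that it achieves its goals, always acts as it believes best, and revises its view of each past moment only finitely often.
To answer this we introduce \emph{revision games}. Two players make irrevocable moves and also rewrite finitely many tracks that describe the past. One track is distinguished as the record. Each other track is watched by a finite monitor that sees this track, the record and the irrevocable moves. The winning condition is any $\omega$-regular property of the irrevocable moves, of the monitor values and, provided the record converges, of which tracks converge and to what.
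We prove that revision games are determined and decidable, and that the winner has a computable strategy. This solves our synthesis problem for finite doxastic models with LTL goals, even if some sources never settle.
When the system rewrites a single track and its opponent rewrites nothing, we characterise winning by convergence in terms of chains of nested sets of states. This case is EXPTIME-complete for deterministic parity automata.
\end{abstract}

\section{Introduction}

A highly autonomous system (HAS) acts on beliefs that are often wrong when they are formed. A car taken for slow turns out to be fast. A traffic service corrects its reports, and later corrects the correction. The HAS cannot take back what it has done, but it can rewrite its picture of the past.

Rakow~\cite{R22} formalises an \emph{autonomous-decisive} system as one that succeeds by taking actions that are best according to its current belief, and shows that a suitable belief formation can be synthesized. The beliefs formed at different times need not fit together, however. They may contradict each other forever and serve merely as a code for a strategy fixed at design time (Example~\ref{ex:gates}). This blurs the distinction between autonomous and automatic systems that the framework is meant to draw. Rakow suggests that designers may wish to impose rationality requirements on belief formation, but neither \cite{R22} nor its sequel~\cite{R23} does so.

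In this paper we impose the basic requirement of learning theory~\cite{Gold,Kelly}: beliefs have to \emph{settle}. At every time the HAS keeps an account of the past that supports its current belief. It may rewrite this account infinitely often, but only finitely often at each position, and the limit has to be adequate to what really happened. Its sources may rewrite their reports too, and some of them may never settle.

The B\"uchi--Landweber theorem~\cite{BL} does not apply to this setting. A move is now a word of unbounded length, and the outcome depends on limits that neither player ever sees. Our main result, Theorem~\ref{th:main}, extends that theorem to games in which \emph{both} players rewrite the past while also making irrevocable moves. The winning condition may combine convergence and divergence of any number of tracks with $\omega$-regular properties of their limits. There are two restrictions. The provisional content of a track may be compared only with the irrevocable moves and with one distinguished track, and if that track diverges then all limits are ignored. The proof shows that a single stack can organise the revisions of all tracks.

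For the case where only the HAS rewrites, on one track that it has to make converge, Theorem~\ref{th:spheres} says more. The HAS can win exactly if it can maintain a chain of nested sets of automaton states, in the manner of Grove's spheres~\cite{Grove}. This yields finite-state control and the exact complexity, and it lets us require minimal change as well.

\paragraph{Outline}
Section~\ref{sec:ingredients} introduces settling systems. In Section~\ref{sec:games} we solve revision games, and in Section~\ref{sec:spheres} we characterise the one-track case. Section~\ref{sec:synthesis} applies both results to belief formation. We discuss related and future work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Ingredients of the Framework}\label{sec:ingredients}

We first recall what we need from~\cite{R22} and then add reports and accounts. The HAS is called \emph{ego} and its environment \emph{env}. ``Almost all'' means all but finitely many.

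\paragraph{Worlds and Goals}
A \emph{world} is a finite Kripke structure whose edges carry pairs of an ego action and an env action. Every pair is available at every state. A path \emph{follows} $\alpha_0\alpha_1\ldots$ if its $t$-th edge carries a pair with ego action $\alpha_t$. The \emph{design-time world} $W_D$ is the ground truth. A \emph{goal list} $\psi$ is a list of LTL formulae in descending importance. A trace satisfies $\psi$ \emph{up to $n$} if it satisfies the first $n$ of them. Each state of $W_D$ determines a \emph{percept}, which consists of the values of the observable propositions and the current knowledge base.

\paragraph{Beliefs}
A \emph{reality} is a possible world with a set of current states, and a \emph{belief} is a finite set of realities. The set $\mathbb B$ of possible beliefs is finite, and distinct possible worlds have disjoint state sets. A knowledge base constrains the traces of a belief, and whether a belief satisfies it is decided by LTL model checking.

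We write $\Act(B)$ for the actions that ego believes best under $B$. These are the actions $\alpha$ such that some strategy on the traces of $B$ is dominant and chooses $\alpha$ at all current states of all realities of $B$. We use only that $\Act(B)$ is computable. It is, because for a given action and given goal levels in the realities, the existence of such a strategy is a monadic second-order question about the tree of finite traces~\cite{Rabin}. As in the synthesis proof of~\cite{R22}, belief and action are chosen together, so the choice within $\Act(B)$ counts as part of forming the belief.

\begin{example}[Beliefs as a Code]\label{ex:gates}
Another vehicle waits forever at one of two gates $l,r$. Ego observes nothing, and its action $g\in\{l,r\}$ moves it to gate $g$. The goals are $\Box\Diamond\,\mathsf{meet}$ and, less importantly, $\mathsf X\Box\,\mathsf{meet}$. The belief $B_g$ has one reality, in which the vehicle is at $g$ and all states are current. Hence $\Act(B_g)=\{g\}$.

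Believing $B_l$ at even times and $B_r$ at odd times achieves the first goal, and no strategy does better. So ego is autonomous-decisive. Yet every belief formation that achieves this goal changes its mind infinitely often about where the vehicle was at time $0$.
\end{example}

\paragraph{Reports}
A sequence of finite words of growing length \emph{converges} if the letter at each position is eventually constant. These letters form its \emph{limit}. Otherwise the sequence \emph{diverges}, and we assign it the value $\bot^\omega$ for a special letter $\bot$.

Ego has sources $0,\ldots,r$, and source $i$ reports on a set $P_i$ of propositions. At time $t$ it delivers a word of length $t$ over $2^{P_i}$, its current version of the moments $0,\ldots,t-1$. Source $0$ is \emph{trusted}: its versions converge to the truth. The other sources are described by a \emph{reliability assumption} $\theta$. This is an LTL formula over the true trace and the values of the sources, so it can refer to divergence. Ego has \emph{no sources} if $r=0$, $P_0=\emptyset$ and $\theta=\mathit{true}$.

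\paragraph{Accounts}
An \emph{account} of a belief $B$ at time $t$ is an initial path with $t$ edges in a reality of $B$ that follows ego's past actions and ends in a current state. The designer may constrain accounts in two ways.
\begin{itemize}
\item A finite automaton, the \emph{check}, reads in parallel the percepts, the current version of the trusted report and the current account. It may for instance reject accounts that contradict them.
\item An LTL formula $\chi$, the \emph{adequacy condition}, relates the true trace to the trace of the limit account. We prime the propositions of the latter.
\end{itemize}
A \emph{model} consists of $W_D$ with its percepts, $\psi$, $\mathbb B$, the sources, $\theta$, the check and $\chi$.

\begin{definition}[settling system]\label{def:settling}
A \emph{system} maps the percepts and report versions received up to time $t$ to a belief $B_t$, an action $\alpha_t$ and a sequence $\pi_t$ of $t+1$ states. A \emph{scenario} consists of an infinite initial path of $W_D$ and versions of all reports, such that the path follows the system's actions, the trusted source converges to the truth, and $\theta$ holds. The system is \emph{settling at level $n$} if in every scenario
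\begin{enumerate}
\item[(i)] at all times $t$, the belief $B_t$ satisfies the current knowledge base, $\alpha_t\in\Act(B_t)$, and $\pi_t$ is an account of $B_t$ that passes the check;
\item[(ii)] the true trace satisfies $\psi$ up to $n$;
\item[(iii)] the accounts $\pi_t$ converge and $\chi$ holds.
\end{enumerate}
It is \emph{conservative} if, in addition, $\pi_t$ extends $\pi_{t-1}$ whenever some such extension satisfies (i) at time $t$ with some belief and action.
\end{definition}

\begin{example}[Revising Is Stronger than Waiting]
Ego observes whether a sensor returns an echo, and its possible world allows all values of a proposition $\mathsf{alive}$. Let $\chi=\Box(\mathsf{alive}'\leftrightarrow\Diamond\,\mathsf{echo})$. No finite wait tells ego that the last echo has passed. Nevertheless ego settles correctly by always believing that the sensor died just after the most recent echo.
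\end{example}

\begin{example}[A Source That Never Settles]
Sources $1$ and $2$ report on an unconstrained hidden proposition $p$. Each converges to the truth or diverges, and at most one diverges. For each moment $j$, let ego copy the source whose report on $0,\ldots,j$ has been unchanged for longer. This account converges and satisfies $\Diamond\Box(p'\leftrightarrow p)$.

Ego cannot guarantee $\Box(p'\leftrightarrow p)$. Let the sources always disagree on moment $0$. While ego sides with source $1$ on that moment, source $1$ keeps flipping moment $1$. While ego sides with source $2$, source $2$ keeps flipping moment $j+1$, where $j$ counts ego's changes of side so far. Exactly one source converges, and we take its limit as the truth. Ego either ends on the wrong side or changes sides forever.
\end{example}

\section{Revision Games}\label{sec:games}

We now abstract from beliefs and let both players rewrite the past.

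\begin{definition}[revision game]
A \emph{revision game} has finite alphabets $X,A,Y_0,\ldots,Y_k$ with $k\geq1$. Track $0$, the \emph{record}, belongs to env. Each track $i\in K=\{1,\ldots,k\}$ belongs to ego or to env and has a \emph{monitor} $M_i$, a complete deterministic finite automaton over $X\times A\times Y_0\times Y_i$. In round $t=0,1,\ldots$
\begin{enumerate}
\item env picks $x_t\in X$;
\item for $i=0,\ldots,k$ in turn, the owner of track $i$ writes a \emph{version} $w^i_t\in Y_i^t$;
\item ego picks $a_t\in A$.
\end{enumerate}
All moves are public. Let $c^i_t$ be the state that $M_i$ reaches on $(x_{<t},a_{<t},w^0_t,w^i_t)$. Put $z_t=(x_t,c^1_t,\ldots,c^k_t,a_t)$, and let $Z$ be the alphabet of these letters.

If the record converges, the \emph{outcome} is $(z,w^0,\ldots,w^k)$, where $w^i$ is the limit of track $i$ or $\bot^\omega$. If the record diverges, the outcome is $(z,\bot^\omega,\ldots,\bot^\omega)$. Ego wins if the outcome lies in a given $\omega$-regular language $L$.
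\end{definition}

The record is optional. If $|Y_0|=1$ it always converges, and the winning condition may treat every pattern of converging and diverging tracks differently.

\begin{theorem}[Revision Games]\label{th:main}
Every revision game is determined. We can compute its winner and a program for a winning strategy. The winner can be found in elementary time for each fixed $k$, but not in elementary time if $k$ is part of the input.
\end{theorem}

The proof has three steps. We attach a stack to every play and show that it detects convergence. We then replace its entries by symbols from a finite alphabet, which gives a pushdown game. Finally we read the winner off the limit of the stack.

\paragraph{The Stack of Pledges}
The stack is bookkeeping and does not restrict the players. Its entries are called \emph{pledges}. The pledge at level $\ell\geq1$ belongs to the track $i\in K$ with $i\equiv\ell\pmod k$. It is either \emph{kept} or \emph{broken}, and its \emph{birth} $b_\ell$ is the round in which it was pushed. We put $b_0=0$ and call the interval $[b_{\ell-1},b_\ell)$ \emph{block} $\ell$. In round $t$, with a stack of height $h$, the \emph{tail} is $[b_h,t)$.

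For a given stack, let $g_i$ be the birth of the topmost kept pledge of track $i$, and $f_i$ the birth of the next kept pledge of track $i$ below it. Missing values are $0$. A new pledge of track $i$ stores a \emph{content}, a word over $Y_i$ on the interval $[f_i,g_i)$, with $f_i,g_i$ taken before the push. Thus the kept pledges of track $i$ always cover exactly $[0,f_i)$.

The stack starts empty and is updated after each version is written.
\begin{enumerate}
\item[(R0)] If a version of the record differs from the previous one within some block, take the lowest such block $\ell$ and delete all pledges above $\ell$.
\item[(R1)] If a version of track $i\in K$ contradicts the content of a kept pledge of track $i$, take the lowest such pledge $\ell$, mark it broken, and delete all pledges above $\ell$.
\item[(R2)] If a version of track $i\in K$ contradicts none, and $h+1\equiv i\pmod k$, push a kept pledge whose content is copied from this version.
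\end{enumerate}

\begin{lemma}\label{lem:stack}
The record converges iff the height of the stack tends to infinity. In that case every level eventually holds a fixed pledge, and track $i\in K$ converges iff this limit stack has infinitely many kept pledges of track $i$. Their contents then spell the limit of the track.
\end{lemma}

\begin{proof}
Let the record converge. We show by induction on $\ell$ that eventually level $\ell$ exists and neither (R0) nor (R1) is applied at a level $\leq\ell$. Suppose this holds for $\ell-1$ from now on. If level $\ell$ is absent, it is pushed at the next turn of its track. It is never deleted afterwards, so its block is fixed. Then (R1) applies at level $\ell$ at most once, and (R0) only finitely often.

Conversely, let the height tend to infinity. An application of (R0) or (R1) at level $\ell$ leaves height $\ell$, so each level sees finitely many. Hence the record is eventually constant on each final block. At most $k$ pledges are born per round, so the final blocks cover $\mathbb N$.

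Now consider track $i$. A pledge that stays kept forever is never contradicted, since otherwise (R1) would break or delete it. Infinitely many such pledges cover $\mathbb N$, so the track then converges to their contents.

Suppose there are only finitely many. When a level is pushed for the last time, all pledges below it have their final births and statuses, because a later change of these would delete it. So almost all final pledges of track $i$ were pushed with the same interval $[f,g)$. Each copied the then current version on $[f,g)$ and was later contradicted. Hence the track changes infinitely often on $[f,g)$ and diverges.
\end{proof}

Note that a diverging track $i\in K$ does not stop the stack from converging, because a pledge can be broken only once. This is why one stack serves all tracks.

\paragraph{Types}
For $J\subseteq K$, a \emph{$J$-word} is a word over $Z\times Y_0\times\prod_{i\in J}Y_i$. Fix a deterministic parity automaton $\mathcal D_J$ for the infinite $J$-words that lie in $L$ when the remaining tracks are filled with $\bot^\omega$. The \emph{profile} of a finite word in $\mathcal D_J$ gives, for each start state, the state reached and the highest priority seen.

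All counts below take the values $0$, $1$ and ``at least $2$''. By downward induction on $J$, the \emph{type} of a finite $J$-word $v$ consists of the following data.
\begin{enumerate}
\item[(T1)] Whether $v$ is empty, and for each $J'\subseteq J$ the profile in $\mathcal D_{J'}$ of $v$ restricted to the tracks in $J'$.
\item[(T2)] For each $i\in K$ and each map $\mu$ on the states of $M_i$, the count of words $y\in Y_i^{|v|}$ on which $M_i$ induces $\mu$ when it reads $y$ with the moves and the record of $v$. For $i\in J$, also the map induced by track $i$ of $v$ itself.
\item[(T3)] For each $i\in K\setminus J$, the set of types of the words obtained by adding a track $i$ to $v$.
\end{enumerate}
The \emph{base type} of a word over $Z$ counts, for each type of $\emptyset$-words, the records that can be added to obtain that type.

There are finitely many types and base types. Those of a concatenation $vv'$ are computable from those of $v$ and $v'$. This follows by the same induction, since a track added to $vv'$ is just a pair of tracks added to $v$ and to $v'$. We refer to this operation as \emph{multiplying} types.

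\paragraph{Views and Symbols}
Consider the stack formed by the lowest $\ell$ pledges. Its \emph{cut points} are $0$, $b_\ell$ and its values $f_i,g_i$ for $i\in K$. They divide $[0,b_\ell)$ into at most $2k+1$ nonempty intervals, the \emph{zones}. The set $J=\{i: p<f_i\}$ is the same for all positions $p$ of a zone. So $z$, the current record and the kept contents form a $J$-word on that zone. The \emph{view} $V_\ell$ consists of $\ell\bmod k$, the order and equalities among the cut points, and the types of the zones.

The \emph{symbol} at level $\ell$ consists of
\begin{itemize}
\item the view $V_{\ell-1}$ and the status of pledge $\ell$;
\item the base type of block $\ell$ and its type as an $\emptyset$-word;
\item if the pledge is kept, its \emph{refined zones}: the types of the zones of $V_{\ell-1}$ within its interval after its content has been added.
\end{itemize}
The symbol determines $V_\ell$. To obtain it, append block $\ell$ to $V_{\ell-1}$. If the pledge is kept and belongs to track $i$, insert the refined zones and replace $(f_i,g_i)$ by $(g_i,b_\ell)$. Then multiply neighbouring zones that no cut point separates any more; they have the same set $J$.

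The \emph{abstraction} of a finite play is its stack of symbols together with a control state. The control state holds the next step of the round, the components of $z_t$ determined so far, and the base type of the tail. Once the record of the round has been written, it also holds the type of the tail.

\begin{lemma}\label{lem:moves}
The set of abstractions reachable from a finite play in one move depends only on the abstraction of that play. It is generated by a computable pushdown process in which the player to move makes all choices. The process goes at most one level below the smaller of the old and new heights.
\end{lemma}

\begin{proof}
The letter $x_t$ is stored in the control state. The letter $a_t$ completes $z_t$, whose base type is multiplied into that of the tail.

\emph{A version of the record.} If no block changes, the stack is unchanged, and the tail can be given any type that has positive count in its base type.

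Otherwise let $\ell$ be the lowest changed block. Env pops the symbols above $\ell$ and multiplies their base types into the tail. Block $\ell$ can be given any type of positive count, except that its old type needs count at least $2$, because the block has to change. Independently, the new tail can be given any type of positive count. The lower symbols, and the view and refined zones in symbol $\ell$, concern only positions before $b_{\ell-1}$ and stay the same.

\emph{A version of track $i$ to which (R1) applies at level $\ell$.} Let $[f,g)$ be the interval of that kept pledge. The versions in question are exactly those that agree with the kept contents on $[0,f)$, differ from the content on $[f,g)$, and are arbitrary on $[g,t)$. The owner pops the symbols above $\ell$ and multiplies the types and base types of their blocks into the tail. Then (T2) gives the maps that $M_i$ can induce on the three intervals:
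\begin{itemize}
\item on $[0,f)$ there is one map, obtained from the zones of $V_{\ell-1}$;
\item on $[f,g)$ the counts are obtained from the refined zones, and every map of positive count is possible, except that the map of the content needs count at least $2$;
\item on $[g,t)$ the possible maps are obtained from the remaining zones, block $\ell$ and the tail.
\end{itemize}
This determines the possible values of $c^i_t$. Symbol $\ell$ is marked broken and loses its refined zones.

\emph{Any other version of track $i$.} It agrees with the kept contents on $[0,f_i)$ and is arbitrary on $[f_i,t)$. The top symbol determines $V_h$. If (R2) does not apply, only $c^i_t$ has to be chosen, and (T2) gives its possible values. If (R2) applies, the owner picks a refinement of each zone in $[f_i,g_i)$ from (T3), and a map of $M_i$ on $[g_i,t)$ from (T2). These choices concern disjoint intervals, so every combination is realised by a version. They determine $c^i_t$ and the new symbol, whose block is the old tail.
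\end{proof}

\begin{lemma}\label{lem:limit}
We can compute an $\omega$-regular set $R$ of sequences of symbols with the following property. If the record converges, then the stack of symbols converges, and ego wins the play iff its limit is in $R$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stack} the pledges converge. So does the record, and hence the symbols converge to those of the limit pledges and the limit record. The set $J\subseteq K$ of converging tracks is the set of tracks with infinitely many kept pledges. An automaton can guess and verify $J$. It remains to simulate $\mathcal D_J$ on the limit $J$-word.

If $J=\emptyset$, the block types provide the profiles of consecutive factors of this word. Otherwise let $p_\ell=\min_{i\in J}f_i$, taken in $V_\ell$. The sequence $p_\ell$ starts at $0$, never decreases, and tends to infinity.

Suppose $p_{\ell-1}<p_\ell$. Then pledge $\ell$ is kept and belongs to a track $i\in J$ with $f_i=p_{\ell-1}$ in $V_{\ell-1}$. Moreover $p_\ell$ is the least of $g_i$ and the $f_j$ with $j\in J\setminus\{i\}$, again in $V_{\ell-1}$. So $[p_{\ell-1},p_\ell)$ is a union of refined zones of symbol $\ell$. On these zones every track in $J$ has a kept content, which equals its limit. By (T1), symbol $\ell$ determines the profile of this factor in $\mathcal D_J$.

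In both cases an automaton can apply the profiles in turn and evaluate the parity condition.
\end{proof}

We use the following theorem of L\"oding, Madhusudan and Serre~\cite{LMS}. Consider a game on a pushdown graph whose moves are labelled as pushes, pops or internal moves, with a winning condition given by a nondeterministic B\"uchi visibly pushdown automaton over these labels. Such a game is determined, its winner can be found in doubly exponential time, and a winning pushdown strategy can be constructed.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We play on the pushdown process of Lemma~\ref{lem:moves}. A player who starts to pop and does not complete a legal move loses. Otherwise ego wins if
\begin{itemize}
\item the height tends to infinity and the limit stack is in $R$, or
\item the height does not tend to infinity and $(z,\bot^\omega,\ldots,\bot^\omega)\in L$.
\end{itemize}
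Label each move with its stack operation, any symbol it pushes and any letter $z_t$ it completes. Reading or changing the top symbol is a pop followed by a push. A visibly pushdown automaton can guess which pushes are never undone. It blocks if one of these is popped, and it requires that infinitely often no other push is pending. The height tends to infinity iff there are infinitely many permanent pushes, and these then spell the limit. So the winning condition is visibly pushdown, and~\cite{LMS} applies.

The winner of the pushdown game also wins the revision game. It translates each move of its opponent into the corresponding change of abstraction. It realises each of its own abstract moves by a concrete move, which exists by Lemma~\ref{lem:moves} and is found by finite search. By Lemmas~\ref{lem:stack} and~\ref{lem:limit} both plays have the same winner. The number of types is bounded by a tower of exponentials of height $k+O(1)$, so the procedure is elementary for fixed $k$.

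For the lower bound, take a monadic second-order sentence $Q_1X_1\ldots Q_kX_k\,\varphi$ over finite linear orders, with set variables only and $\varphi$ quantifier-free. Satisfiability of such sentences is not elementary~\cite{Stockmeyer}, and $\varphi$ has an automaton of elementary size. Let the record be trivial. Ego loses unless it plays an end marker, whose first occurrence fixes a length $N$. Track $i$ is binary and belongs to ego iff $Q_i=\exists$. The owner of the diverging track of least index loses. If all tracks converge, $\varphi$ is evaluated on their first $N$ positions.

Once $N$ is fixed, one player has winning Skolem functions for the sentence. This player applies them in every round to the current versions of the earlier tracks and pads with zeros. Each of its tracks then converges if all earlier ones do, so it wins. Hence ego wins iff the sentence is satisfiable.
\end{proof}

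\section{Spheres of Belief}\label{sec:spheres}

If only ego rewrites, and has to make one track converge, the stack can be replaced by a finite object.

\begin{definition}[solo game]
A \emph{solo game} is a revision game with a trivial record and one further track, which belongs to ego and has alphabet $Y$. In this section we write $z_t=(x_t,a_t)$, and $y_t$ for the versions. The game is given by a complete deterministic parity automaton $\mathcal A=(Q,q_0,\delta)$ over $X\times A\times Y$, a set $F\subseteq Q\times X\times A$, and a deterministic parity automaton for a set $D\subseteq(X\times A)^\omega$.

Round $t$ is \emph{coherent} if $(q,z_t)\in F$ for the state $q$ that $\mathcal A$ reaches on $(z_{<t},y_t)$. Ego wins if all rounds are coherent and, in case $z\in D$, the versions converge to some $y$ such that $\mathcal A$ accepts $(z,y)$.
\end{definition}

Priorities are on transitions, and a run accepts if the highest priority seen infinitely often is even. For fixed $z$, the \emph{run graph} has the nodes $(t,q)$ and, for each $b\in Y$, an edge from $(t,q)$ to $(t+1,\delta(q,z_t,b))$. A version $y_t$ is a path from the \emph{root} $(0,q_0)$ to layer $t$.

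For a node $v$, let $\cone_t(v)$ be the set of states $q$ such that $(t,q)$ is reachable from $v$. Let $\cone^e_t(v)$ be defined likewise using only edges of priority at most $e$. An inclusion between two cones of the same kind persists once it holds. We put $\Post(S,z_t)=\{\delta(q,z_t,b):q\in S,\ b\in Y\}$.

\begin{definition}[sphere game]
In round $t$ of the \emph{sphere game}, env picks $x_t$. Then ego picks $a_t$ and a chain
\[
\cone_t(\text{root})=S^1_t\supsetneq S^2_t\supsetneq\cdots\supsetneq S^{m_t}_t
\]
whose last set contains a state $q$ with $(q,z_t)\in F$. Ego loses if it cannot do so. A node $v$ \emph{covers level $d$} if $\cone_t(v)\supseteq S^d_t$ for almost all $t$. Let $c=\liminf_t m_t$. Ego wins if $z\notin D$ or both of the following hold.
\begin{enumerate}
\item[(S1)] $S^c_{t+1}=\Post(S^c_t,z_t)$ for almost all $t$.
\item[(S2)] Some accepting path $\rho$ from the root lies in $S^c_t$ at almost all times $t$, and all its nodes cover level $c$.
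\end{enumerate}
\end{definition}

Inner spheres are the more plausible states and outer spheres are fallback positions. Level $c$ is the innermost sphere that ego eventually retains.

\begin{theorem}[Spheres]\label{th:spheres}
Ego wins a solo game iff it wins the sphere game. Deciding this is EXPTIME-complete. If ego wins, it has a computable winning strategy whose irrevocable moves are produced by a finite automaton of exponential size.
\end{theorem}

\begin{proof}
\emph{From versions to spheres.} Fix a winning strategy in the solo game. Along the path $y_t$, the cones at time $t$ decrease. Call a node of $y_t$ a \emph{head} if it is the root or its cone is strictly smaller than that of its predecessor. Let $H_t$ be the sequence of heads. Let $m_t$ be the length of the longest common prefix of $H_{t-1}$ and $H_t$, with $m_0=1$. Ego plays the cones of the first $m_t$ heads. This is legal, since they all contain the last state of $y_t$.

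Let $z\in D$, so that the paths converge to an accepting path $\rho$. Call a node of $\rho$ \emph{permanent} if it is the root or its cone differs from that of its predecessor at all times. There are at most $|Q|$ permanent nodes, say $v_1,\ldots,v_c$. For each $j$ and almost all $t$, the heads of $y_t$ up to layer $j$ are the permanent nodes up to layer $j$.

So $H_t$ eventually starts with $v_1,\ldots,v_c$, and no node is eventually always its next entry. Therefore $\liminf m_t=c$ and eventually $S^c_t=\cone_t(v_c)$. This gives (S1). Nodes of $\rho$ before $v_c$ have cones containing that of $v_c$, and each later node eventually has the same cone as $v_c$. This gives (S2).

\medskip
\emph{From spheres to versions.} Fix a winning strategy in the sphere game. We first describe a procedure that builds a path from the root and never retracts. It may ask whether the play will ever contain a finite witness of some event.

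A \emph{plan} $(d,s,e,v)$ consists of a level, a time, an even priority and a node. It is \emph{sound} if $m_t\geq d$ and $S^d_{t+1}=\Post(S^d_t,z_t)$ for all $t\geq s$. A node $w$ is \emph{suitable} for the plan if, at some time $t\geq s$ not before the layers of $v$ and $w$,
\[
\cone_t(w)\supseteq S^d_t\quad\text{and}\quad\cone^e_t(w)\supseteq\cone^e_t(v).
\]
Unsoundness and suitability both have finite witnesses.

The procedure goes through an enumeration of all plans and skips the unsound ones. For a sound plan it first extends its path to a suitable node. It then repeatedly extends the path to a suitable node by a nonempty segment with highest priority $e$. Before each extension it asks whether one exists. If so, it uses the first witness in a fixed order by time. If not, it turns to the next plan.

Assume (S1) and (S2). A sound plan has $d\leq c$, so its suitable nodes cover level $c$. So does the root, and so does every node that reaches a covering node. Hence all nodes on the constructed path cover level $c$. If some plan is never left, the path is infinite and accepting. It therefore suffices to exhibit a plan that is never left once it is reached.

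Take $d=c$, a time $s$ that makes the plan sound, and the highest priority $e$ recurring on $\rho$. From some layer on, $\rho$ uses no priority above $e$, so the sets $\cone^e_t$ of its successive nodes are nested and nonempty. Fewer than $|Q|$ consecutive pairs of them can differ at all times. Choose $v$ on $\rho$ beyond these pairs. Then all nodes of $\rho$ after $v$ are suitable.

When this plan is reached, the end of the path covers level $c$. It thus reaches almost all nodes of $\rho$, and the first extension exists. Any suitable node reaches almost all nodes of $\rho$ with priorities at most $e$, and can continue along $\rho$ through an edge of priority $e$. So all further extensions exist. The procedure therefore builds an accepting path $\rho'$.

We remove the questions as in Shoenfield's limit lemma~\cite{Shoenfield}. In round $t$, run the procedure for $t$ steps and answer ``yes'' iff a witness has appeared so far. This gives a path of length at most $t$. Every initial part of the true computation is reproduced for almost all $t$, so these paths converge to $\rho'$.

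Take the longest prefix of the current path from which a node $(t,q)$ with $(q,z_t)\in F$ is reachable, and extend it to such a node. This is ego's version $y_t$. The root always qualifies, so all rounds of all plays are coherent. Under (S1) and (S2), each fixed node of $\rho'$ qualifies for almost all $t$, because its cone contains $S^c_t\supseteq S^{m_t}_t$. Hence the versions converge to $\rho'$.

\medskip
\emph{Upper bound.} For each level $d\leq|Q|$ we divide the play into phases. A phase starting at time $s$ tracks $\cone_t((s,p))$ for all $p\in S^d_s$. It is \emph{aborted} if level $d$ disappears or $S^d_t\neq\Post(S^d_{t-1},z_{t-1})$. Otherwise it ends at the first $t>s$ at which one of these cones contains $S^d_t$, and we call the corresponding nodes $(s,p)$ \emph{generators}. A new phase starts as soon as level $d$ is present. This bookkeeping is deterministic and has exponentially many states.

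Assume (S1), and consider only phases of level $c$ after the last abortion. Let $\rho$ be a path that eventually stays in $S^c_t$. We claim that all nodes of $\rho$ cover level $c$ iff infinitely many of them reach a generator.

Generators cover level $c$, which gives one direction. Conversely, let all nodes of $\rho$ cover level $c$. If a phase starts at $s$, then a late node of $\rho$ has an ancestor $(s,p)$ with $p\in S^c_s$. This ancestor covers level $c$, so the phase ends. Thus there are generators in arbitrarily late layers, and every node of $\rho$ reaches one.

A B\"uchi automaton with polynomially many states can now recognise ego's winning plays, reading the play together with the bookkeeping. It either verifies $z\notin D$, or guesses $c$, $\rho$ and a time after which level $c$ is present and never aborted. In the second case it checks that $m_t=c$ infinitely often and that $\rho$ is accepting and eventually within level $c$. Again and again, it also guesses a side path from $\rho$ to the start of a phase, remembers the state reached, and confirms at the end of that phase that this was a generator.

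Determinisation~\cite{Piterman} gives a parity game with exponentially many positions and polynomially many priorities. It is solved in exponential time, and a positional strategy yields the required automaton.

\medskip
\emph{Lower bound.} Take an alternating polynomial-space machine with binary branching that always halts~\cite{CKS}. Env writes configurations letter by letter. After each one both players give a bit, and the bit of ego selects the successor of an existential configuration, that of env the successor of a universal one. Halting configurations repeat. A nondeterministic finite automaton of polynomial size accepts the finite plays in which env has made a mistake or written an accepting configuration. Ego can force an accepted prefix iff the machine accepts.

Let $Y$ be the states of this automaton, and let $\mathcal A$ accept if a prefix of $y$ is an accepting run on $z$. Let $F$ and $D$ contain everything. Ego wins iff it can force an accepted prefix, since it can then rewrite its track once.
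\end{proof}

The next corollary adds minimal change: ego may rewrite only when it has to.

\begin{corollary}[Conservative Strategies]\label{cor:conservative}
Let a solo game and a map $\lambda:A\to Y$ be given. We can decide whether ego has a winning strategy that writes $y_t=y_{t-1}\lambda(a_{t-1})$ whenever this version is coherent with some choice of $a_t$. If so, we can construct one.
\end{corollary}

\begin{proof}
We build a new solo game in which ego's irrevocable move also announces a state $p_t$. For $t\geq1$ put $p'_t=\delta(p_{t-1},z_{t-1},\lambda(a_{t-1}))$. Call round $t$ \emph{forced} if $t=0$ or there is no $a$ with $(p'_t,x_t,a)\in F$. Coherence now also demands that $p_t$ is the state reached on $y_t$, and that $p_t=p'_t$ in unforced rounds.

Let $E$ be the set of sequences of irrevocable moves with finitely many forced rounds. Let $E^+\subseteq E$ contain those in which the transitions from $p_{t-1}$ to $p'_t$ satisfy the parity condition. Both sets are $\omega$-regular. We replace $D$ by $D\setminus E^+$ and let the new automaton reject all plays in $E$.

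A winning strategy of the required kind wins the new game with truthful announcements. Indeed, if one of its plays lies in $D\cap E$, the version is eventually only extended, so the play is in $E^+$.

Conversely, take a winning strategy of the new game. Use its version in forced rounds, and append $\lambda(a_{t-1})$ in the others. By induction the version used reaches $p_t$, so it is coherent and is rewritten only when necessary. A play in $D$ is either in $E^+$ or outside $E$. In the first case the versions are eventually only extended and their limit is accepted. In the second case they have the same limit as the versions of the given strategy.
\end{proof}

\section{Settling Autonomous Systems}\label{sec:synthesis}

We can now return to belief formation.

\begin{theorem}[Settling Systems]\label{th:settling}
Given a model and a level $n$, we can decide whether there is a system that is settling at level $n$, and synthesize one if it exists. If ego has no sources, its beliefs and actions can be produced by a finite automaton, and the existence of a conservative settling system is decidable as well.
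\end{theorem}

\begin{proof}
We define a revision game. The letters in $X$ are the percepts. The record is the trusted report, and tracks $1,\ldots,r$ are the other reports and belong to env. Track $r+1$ belongs to ego and holds the account without its last state. A letter in $A$ consists of a belief, an action and that last state. Strategies of ego then correspond to systems.

The monitor of track $r+1$ verifies that the track is an initial path following ego's actions. It also remembers the last letter read and runs the check. Hence $z_t$ determines whether condition (i) of Definition~\ref{def:settling} holds at time $t$.

Let $L$ contain every outcome with a diverging record. Let it contain any other outcome iff (i)--(iii) hold for every initial path of $W_D$ that has the given percepts, follows the given actions, agrees with the limit of the record and satisfies $\theta$. By closure under projection and complement, $L$ is $\omega$-regular. The plays of a strategy, paired with such paths, are exactly the scenarios of the corresponding system. So winning strategies correspond to settling systems, and Theorem~\ref{th:main} applies.

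Without sources we obtain a solo game. The automaton $\mathcal A$ is the product of the monitor, the subset construction of $W_D$, and a deterministic parity automaton stating that all matching paths satisfy (ii) and $\chi$. A round is coherent if (i) holds or no path of $W_D$ matches the history. The set $D$ contains the infinite histories that have a matching path. Every finite matching path extends to a scenario, so winning strategies again correspond to settling systems. We apply Theorem~\ref{th:spheres}, and Corollary~\ref{cor:conservative} with $\lambda$ returning the last state of the account.
\end{proof}

Rakow's definition also asks that the system does as well as any strategy with the same information. If we omit (i) and (iii) from $L$, the same game computes the best level $n$ that such a strategy achieves. So we can decide whether settling beliefs cost ego any of its goals.

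\section{Related and Future Work}\label{sec:related}

Our worlds, beliefs and believed-best actions are those of Rakow~\cite{R22,R23}. The correction of an earlier belief in retrospect already appears in the running example of~\cite{R22}. We add explicit accounts, revisable reports and the demand that accounts converge.

B\"uchi and Landweber~\cite{BL} solve $\omega$-regular games in which every move is immediate and final. Hosch and Landweber~\cite{HL} and Holtmann, Kaiser and Thomas~\cite{HKT} allow one player to delay its output. Filiot and Winter~\cite{FW} treat unbounded delay and partial domains. In all these games, output once written is final. Our positions $f_i,g_i$ adapt the two buffers of Filiot and Winter, and our nested types follow the composition method~\cite{Shelah}.

Retraction is a familiar idea in logic. It underlies limit computation~\cite{Shoenfield,Gold}, Duparc's erasers~\cite{Duparc}, and the backtracking games of Berardi, Coquand and Hayashi~\cite{BCH}. In topological terms, a converging track is a Baire class one function of the play. These works characterise what retraction can compute or define. We know of no earlier algorithm for $\omega$-regular games in which both players retract while also making irrevocable moves. The stack of pledges is a finite-injury construction in the sense of computability theory~\cite{Soare}.

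Pushdown games with conditions on the growth or the limit of the stack were solved by Cachat, Duparc and Thomas~\cite{CDT}, Serre~\cite{Serre}, and L\"oding, Madhusudan and Serre~\cite{LMS}. A revision game is not directly such a game. It has several independently rewritten words, and they are compared position by position with a history that is never erased. Lemmas~\ref{lem:stack}--\ref{lem:limit} bridge this gap.

Minimal change is the guiding principle of AGM revision~\cite{AGM}, which Grove~\cite{Grove} represents by nested spheres. Kelly~\cite{Kelly} studies convergence as a norm of inquiry, and Baltag, Gierasimczuk and Smets~\cite{BGS} ask which revision policies converge to the truth. In our setting the beliefs also determine the actions and hence the future observations. The spheres of Theorem~\ref{th:spheres} are derived from convergence, using the merging of runs known from McNaughton's determinisation~\cite{McNaughton}.

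Three questions remain open. We do not know whether revision games stay decidable if a monitor may compare two tracks neither of which is the record. We have treated conservative systems only in the absence of sources. Finally, we have not determined the exact complexity for a fixed number of tracks.

\section{Conclusion}\label{sec:conclusion}

A belief formation that may contradict itself forever can disguise an automatic system as an autonomous one. Requiring the believed past to settle excludes such endless contradiction and still allows mistakes to be corrected. We have shown that for finite models this requirement can be decided and synthesized together with LTL goals, even when sources rewrite their reports or never settle. The underlying result is that revision games, like the games of B\"uchi and Landweber, are determined and effectively solvable.

\end{document}
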